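\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Unc}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\varc}{c^{\mathrm{var}}}
\newcommand{\invc}{c^{\mathrm{inv}}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Robust Market Equilibria with Few Hedging Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Price-taking firms that guard against their worst-case production costs do not reach the solution of a robust central planner. With $N$ uncertain costs, the price of anarchy can be as large as $N$. A complete market for risk removes this loss, but real exchanges list only a few contracts. We determine what $k$ contracts can achieve. The contracts are chosen by a designer who knows the uncertainty set but neither the cost coefficients nor the demand. For $1\le k\le(1-\varepsilon)N$, the best price of anarchy that can be guaranteed for all uncertainty sets is
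\[
\frac Nk+\frac{N^{3/4}}{\sqrt k}
\]
up to a factor $O_\varepsilon(\log N)$. A designer who knows all data achieves $\lceil N/(k+1)\rceil$, which is optimal up to rounding. Thus, knowledge of the firms is of almost no value up to $\sqrt N$ contracts and is worth a polynomial factor beyond that point. The upper bound needs only forward contracts on linear cost indices. The same rate governs two-stage markets with forward sales of the output and markets with elastic demand. For coherent risk measures, it remains optimal when arbitrary nonlinear securities are allowed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A competitive market with risk-neutral firms minimizes the total cost of production. This is no longer true when firms are averse to uncertainty. Each firm then plans for the scenario that is worst for itself, even if these scenarios cannot occur together. Technologies that would form a cheap and safe portfolio may not be built at all.

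Biefel, Liers, Rolfes, Schewe and Z\"ottl \cite{BLRSZ} quantified this effect for peak load pricing with uncertain variable costs. For fixed demand, they showed that the price of anarchy (PoA) equals $1/\tau(\Unc)$, where $\tau(\Unc)$ is a geometric parameter of the uncertainty set $\Unc$. With $N$ uncertain costs, this can be as large as $N$. For elastic demand, the price of anarchy is unbounded. The firms in their model cannot trade risk. At the other extreme, efficiency is restored when every risk can be traded \cite{RS,PFW}. Actual markets lie in between, since only a small number of standardized contracts can be kept liquid. The question for market design is therefore how many contracts are needed, and which ones.

In this article, we answer this question up to a logarithmic factor. We add $k$ financial contracts to the market of \cite{BLRSZ}. They are in zero net supply and are priced in equilibrium, so no subsidies or outside insurers are involved. The designer of the contracts knows $\Unc$. The guarantee has to hold for all investment costs, nominal variable costs, exposures and demands, as does the bound $1/\tau(\Unc)$. Let $\Gamma(N,k)$ be the price of anarchy of the best $k$ contracts for the worst uncertainty set. Our main result, Theorem~\ref{thm:main}, states that
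\begin{equation}\label{eq:intro}
c_\varepsilon\left(\frac Nk+\frac{N^{3/4}}{\sqrt k\,(\log N)^{1/4}}\right)
\le\Gamma(N,k)\le
C\left(\frac{N\log N}{k}+\frac{N^{3/4}\sqrt{\log N}}{\sqrt k}\right)
\end{equation}
for $1\le k\le(1-\varepsilon)N$.

There are hence two regimes. Up to $k=\sqrt N$, doubling the number of contracts halves the rate. Here it suffices to list random, suitably weighted baskets of costs, and even a designer who knows all data of the firms cannot do essentially better. Beyond $\sqrt N$, halving the rate takes four times as many contracts, and information about the firms starts to matter. With $N/2$ contracts, an informed designer guarantees a price of anarchy of $2$. An uninformed designer may face one of order $(N/\log N)^{1/4}$ even with $0.99N$ contracts, although $N-1$ contracts always give full efficiency. Table~\ref{tab:overview} collects the results.

We next discuss the related literature. Risk trading among agents with coherent risk measures \cite{ADEH} is analyzed by Ralph and Smeers \cite{RS}, who also describe an incomplete risk market by an optimization problem. Our existence proof is of that kind. For incomplete markets, \cite{dMERS} proves the existence of capacity equilibria and studies the loss of welfare numerically, and \cite{GLP} shows that equilibria need not be unique. Closest to our question is the work of Khajepour, Pritchard, Ralph and Zakeri \cite{KPRZ}. They complete a risk market step by step and prove monotonicity and convergence results. We are not aware of earlier bounds on the price of anarchy of these markets in terms of the number of contracts. For mean-variance preferences, the optimal choice of a few securities leads to an eigenvector problem \cite{DL,AS}. That approach relies on quadratic objectives and on knowledge of the agents' endowments.

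Our proofs connect the design of contracts with linear sketching, and several tools come from that field. The basket estimate is that of the count-min sketch \cite{CM}, and its analysis by expander graphs is a one-sided version of arguments from sparse recovery \cite{BGIKS,IR}. The use of incoherent matrices for single coordinates is taken from \cite{NNW}, where one also finds the use of orthogonal projections for lower bounds. One-sided errors with respect to $\ell_p$-norms are studied in \cite{INW}. We further use Lozanovskii's normalization \cite{Loz} and a reweighting lemma of Cohen et al.\ \cite{CLMMPS}. These sketching results concern $\ell_p$-norms, whereas an uncertainty set induces an arbitrary monotone norm. The new ingredients are a decomposition that handles all such norms, and an uncertainty set that defeats all contract designs at once.

\begin{table}[ht]
\caption{Overview of the results for fixed demand}\label{tab:overview}
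\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Contracts & PoA & Reference\\
\hline
None & $1/\tau(\Unc)\le N$ & \cite{BLRSZ}\\
Given by a matrix $F$ & $\gamma(\Unc,F)$, see \eqref{eq:gamma} & Thms.~\ref{thm:poa}, \ref{thm:twostage}\\
\hline
Best $k$, only $\Unc$ known & $N/k+N^{3/4}/\sqrt k$, up to $\log N$ & Thm.~\ref{thm:main}\\
Best $k$, $\Unc$ symmetric & $\Theta(\min\{1/\tau(\Unc),N/k\})$ & Thm.~\ref{thm:symmetric}\\
Best $k$, all data known & $N/(k+1)$, up to rounding & Thm.~\ref{thm:informed}\\
\hline
\end{tabular}
\end{table}

The article is organized as follows. Section~\ref{sec:model} introduces the market. Section~\ref{sec:hedging} contains the geometric results on which everything else rests. Section~\ref{sec:fixed} applies them to fixed demand, in one and in two stages, and Section~\ref{sec:elastic} treats elastic demand. Section~\ref{sec:risk} covers coherent risk measures and nonlinear securities, and Section~\ref{sec:conclusion} concludes.

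\section{Peak Load Pricing with Hedging Contracts}\label{sec:model}

We use the model of \cite{BLRSZ} with periods $t\in\T=\{1,\dots,T\}$ and price-taking producers $i\in\Nc=\{0,1,\dots,N\}$. Producer $i$ builds a capacity $y_i\ge0$ at unit cost $\invc_i\ge0$ and produces $x_{i,t}\in[0,y_i]$ at unit cost $\varc_i+a_iu_{i,t}$, where $\varc_i,a_i\ge0$. Producer $0$ represents a technology with certain cost, so we set $a_0=0$ and $u_{0,t}=0$. In each period, the vector $u_t=(u_{1,t},\dots,u_{N,t})$ can take any value in $\Unc$.

Throughout, an \emph{uncertainty set} is a polytope $\Unc\subset\R^N_{\ge0}$ that contains a strictly positive vector. We call it \emph{normalized} if $0\in\Unc$ and $\max_{u\in\Unc}u_i=1$ for all $i$, which is the assumption made in \cite{BLRSZ}. Our upper bounds do not need this assumption, and the sets in our lower bounds satisfy it.

The contracts are given by a matrix $F\in\R^{k\times N}$. For each period $t$, contract $j$ pays the cost index $(Fu_t)_j$. It is traded at a price $q_{t,j}$ before the uncertainty is revealed. Given output prices $\pi_t$ and contract prices $q_t\in\R^k$, producer $i$ also chooses positions $w_{i,t}\in\R^k$ and solves
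\begin{equation}\label{eq:producer}
\begin{split}
\max_{x_i,y_i,w_i}\ &\sum_{t\in\T}\min_{u\in\Unc}\Big((\pi_t-\varc_i-a_iu_i)x_{i,t}+w_{i,t}^\top(Fu-q_t)\Big)-\invc_iy_i\\
\text{s.t.}\ \ &0\le x_{i,t}\le y_i,\qquad t\in\T.
\end{split}
\end{equation}
For fixed demands $d_t\ge0$, an \emph{equilibrium} consists of prices and optimal solutions of \eqref{eq:producer} that clear all markets:
\begin{equation}\label{eq:clearing}
\sum_{i\in\Nc}x_{i,t}=d_t,\qquad\sum_{i\in\Nc}w_{i,t}=0,\qquad t\in\T.
\end{equation}
For $k=0$, this is the single-stage market of \cite{BLRSZ}.

A \emph{plan} is a pair $(x,y)$ with $0\le x_{i,t}\le y_i$. It is \emph{feasible} if it meets the demands. Its nominal cost and its exposure in period $t$ are
\[
c(x,y)=\sum_{i\in\Nc}\Big(\invc_iy_i+\sum_{t\in\T}\varc_ix_{i,t}\Big),\qquad
z(x_t)=(a_ix_{i,t})_{i=1}^N.
\]
With $\sigma(z)=\max_{u\in\Unc}z^\top u$, its worst-case total cost is
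\begin{equation}\label{eq:totalcost}
c(x,y)+\sum_{t\in\T}\sigma(z(x_t)).
\end{equation}
We write $E_R$ for the value of \eqref{eq:totalcost} in an equilibrium. The robust central planner minimizes \eqref{eq:totalcost} over all feasible plans and obtains the value $C_R$. An \emph{instance} is a choice of $T$, $\invc$, $\varc$, $a$ and $d$. The price of anarchy of $(\Unc,F)$ is the supremum of $E_R/C_R$ over all instances with $C_R>0$ and all their equilibria.

\subsection*{Notation}
We write $[N]=\{1,\dots,N\}$ and
\[
\ell=\lceil\ln(3N)\rceil.
\]
The unit vectors are $e_i$, the all-ones vector is $\one$, and $\one_Y$ is the indicator vector of $Y\subseteq[N]$. We abbreviate $u(Y)=\sum_{i\in Y}u_i$. The function $\sigma$ is monotone because $\Unc\subset\R^N_{\ge0}$. As in \cite{BLRSZ}, we let $\tau(\Unc)=\max_{u\in\Unc}\min_iu_i$.

\section{Robust Hedging with Few Contracts}\label{sec:hedging}

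The results of this section concern only the pair $(\Unc,F)$. For $q\in F\Unc$ and $i\in[N]$, let
\[
\phi_i(q)=\max\{u_i\colon u\in\Unc,\ Fu=q\}.
\]
Linear programming duality gives
\begin{equation}\label{eq:duality}
\min_{w\in\R^k}\max_{u\in\Unc}\big(\xi u_i-w^\top(Fu-q)\big)=\xi\,\phi_i(q)\qquad\text{for all }\xi\ge0.
\end{equation}
Thus $\phi_i(q)$ is the worst-case cost of one unit of risk $i$ after optimal hedging at prices $q$. We also put $\phi_0=0$. The following parameter compares separate hedging of all risks with pooling them:
\begin{equation}\label{eq:gamma}
\gamma(\Unc,F)=\max\big\{z^\top\phi(q)\colon q\in F\Unc,\ z\in\R^N_{\ge0},\ \sigma(z)\le1\big\}.
\end{equation}
The maximum is attained, since it can be taken over the compact set of tuples $(z,u^1,\dots,u^N)$ with $u^i\in\Unc$ and $Fu^1=\dots=Fu^N$. From $\phi(Fu)\ge u$ and $z_i\phi_i(q)\le\sigma(z)$, we obtain $1\le\gamma(\Unc,F)\le N$. Theorem~\ref{thm:poa} will show that $\gamma(\Unc,F)$ is exactly the price of anarchy.

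\begin{example}\label{ex:basic}
If $k=0$ and $\Unc$ is normalized, then $\phi=\one$, and the minimax theorem gives $\gamma=1/\tau(\Unc)$. Next, suppose that the individual costs $u_1,\dots,u_k$ are traded. For $k=N-1$, we have $\phi(q)\in\Unc$ and therefore $\gamma=1$. For smaller $k$, this design can be poor. On the simplex $\{u\ge0\colon\one^\top u\le1\}$, the choice $q=0$, $z=\one$ shows $\gamma\ge N-k$.
\end{example}

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
For every uncertainty set $\Unc$ and every $1\le k\le N$, there is a matrix $F\in\R^{k\times N}$ with
\[
\gamma(\Unc,F)\le720\left(\frac{N\ell}{k}+N^{3/4}\sqrt{\frac{\ell}{k}}\right).
\]
\end{theorem}

We use two families of contracts. The first one hedges the small entries of an exposure vector $z$, and the second one hedges the large entries. The designer does not need to know which entries are which. The first family consists of \emph{baskets}, that is, contracts that pay $u(A)$ for a set $A\subseteq[N]$.

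\begin{lemma}\label{lem:baskets}
For all positive integers $n$ and $r$, there is a $0/1$-matrix $B$ with $N$ columns and at most $60r^2n\ell$ rows that has the following property. If $Y\subseteq[N]$ with $|Y|\le n$, and if $u$ and $u^i$, $i\in Y$, are nonnegative vectors with $Bu^i=Bu$, then
\[
\sum_{i\in Y}(u^i_i-u_i)\le\frac2r\,\one^\top u.
\]
\end{lemma}

\begin{proof}
Let $D=(r+1)\ell$ and $m=15(r+1)n$. In each of $D$ rounds, we open $m$ new baskets and put every $i\in[N]$ into one of them, uniformly and independently. This gives $Dm\le60r^2n\ell$ labeled baskets, whose indicator vectors are the rows of $B$. Let $\mathcal B(Y)$ be the set of baskets that meet $Y$. We claim that, with probability at least $1/2$,
\begin{equation}\label{eq:expansion}
|\mathcal B(Y)|\ge(D-\ell)|Y|\qquad\text{whenever }|Y|\le2n.
\end{equation}
Let $1\le|Y|=s\le2n$ and reveal the $Ds$ choices for $Y$ one after another. Each choice repeats an earlier basket with conditional probability at most $2n/m$. Hence at least $\ell s$ repetitions occur with probability at most
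\[
\binom{Ds}{\ell s}\Big(\frac{2n}{m}\Big)^{\ell s}\le\Big(\frac{2\mathrm e}{15}\Big)^{\ell s}\le\mathrm e^{-\ell s}\le(3N)^{-s}.
\]
Summing over all $Y$ gives at most $\sum_{s\ge1}3^{-s}=1/2$. We fix baskets that satisfy \eqref{eq:expansion}.

Now let $1\le|Y|\le n$. Starting from $Y$, we repeatedly add an index if more than $2\ell$ of its baskets meet the current set. Each addition brings in fewer than $D-2\ell$ new baskets. After $|Y|$ additions, we would have a set of size $2|Y|$ that meets fewer than $(D-\ell)\cdot2|Y|$ baskets, contrary to \eqref{eq:expansion}. So the process stops at a set $\bar Y$ with $|\bar Y|\le2n$.

By \eqref{eq:expansion} and Hall's theorem, we can assign $D-\ell=r\ell$ baskets to each $i\in\bar Y$ such that all of them contain $i$ and no basket is assigned twice. Every $j\in[N]$ lies in at most $2\ell$ baskets that are assigned to indices other than $j$. For $j\in\bar Y$, this holds because $j$ has only $\ell$ baskets besides those assigned to it. For $j\notin\bar Y$, it holds because the process has stopped.

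If basket $A$ is assigned to $i\in Y$, then $u^i_i\le u^i(A)=u(A)$, and so $u^i_i-u_i\le u(A\setminus\{i\})$. Summing over all such pairs $(i,A)$ yields
\[
r\ell\sum_{i\in Y}(u^i_i-u_i)\le2\ell\,\one^\top u.\qedhere
\]
\end{proof}

The second family is adapted to the shape of $\Unc$. We group those costs that are least able to rise together, and we list contracts within each group.

\begin{lemma}\label{lem:blocks}
Suppose that $\one\in\Unc$ and $k\ge1$. There is a matrix $H$ with at most $k/2$ rows that has the following property. If $u,u^1,\dots,u^N\in\Unc$ satisfy $Hu^i=Hu$, and if $z\ge0$ satisfies $\sigma(z)\le1$, then for all $n\ge1$,
\[
\sum_{i\colon z_i>1/n}z_i(u^i_i-u_i)\le112\sqrt{\frac{nN\ell}{k}}.
\]
\end{lemma}

\begin{proof}
For a nonempty set $Z\subseteq[N]$, let $\kappa(Z)=\sigma(\one_Z)/\sqrt{|Z|}$. We partition $[N]$ into blocks by repeatedly removing a nonempty subset of the remaining indices that minimizes $\kappa$. For $i$ in block $Z$, we put $\kappa_i=\kappa(Z)$. Then
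\begin{equation}\label{eq:greedy}
\sigma(\one_Y)\ge\sqrt{|Y|}\,\min_{i\in Y}\kappa_i\qquad\text{for all nonempty }Y\subseteq[N],
\end{equation}
because $Y$ was a candidate when the first block that meets $Y$ was chosen.

Block $Z$ receives $m=\lfloor k|Z|/(2N)\rfloor$ rows of $H$, which are supported on $Z$. This makes at most $k/2$ rows in total. We choose them so that
\begin{equation}\label{eq:pointwise}
u^i_i-u_i\le8\sqrt{N\ell/k}\;\kappa_i\qquad\text{for all }i\in Z.
\end{equation}
If $m=0$, then $|Z|<2N/k$, and \eqref{eq:pointwise} follows from $u^i_i\le\sigma(\one_Z)=\sqrt{|Z|}\,\kappa_i$.

If $m\ge1$, we take as columns unit vectors $h_i\in\R^m$, $i\in Z$, with $|h_i^\top h_j|\le2\sqrt{\ell/m}$ for $i\ne j$. Such vectors exist: for independent random entries $\pm m^{-1/2}$, Hoeffding's inequality bounds the failure probability of each pair by $2\mathrm e^{-2\ell}<N^{-2}$. The equation $Hu^i=Hu$ gives $\sum_{j\in Z}(u^i_j-u_j)h_j=0$. Taking the inner product with $h_i$, we get
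\[
u^i_i-u_i\le2\sqrt{\ell/m}\sum_{j\in Z}|u^i_j-u_j|\le4\sqrt{\ell/m}\;\sigma(\one_Z).
\]
Since $m\ge k|Z|/(4N)$, this proves \eqref{eq:pointwise}.

It remains to bound $\sum_{i\colon z_i>1/n}z_i\kappa_i$. For $\beta>0$, let $Y_\beta=\{i\colon\beta<z_i\le2\beta\}$. From $\one\in\Unc$ we have $\one^\top z\le1$, and so $|Y_\beta|\le1/\beta$. Order $Y_\beta$ by decreasing $\kappa_i$. Let $Y$ consist of the first $s$ elements, and let $i$ be the $s$-th one. By \eqref{eq:greedy},
\[
\beta\sqrt s\,\kappa_i\le\sigma(\beta\one_Y)\le\sigma(z)\le1.
\]
Therefore
\[
\sum_{i\in Y_\beta}z_i\kappa_i\le\sum_{s=1}^{|Y_\beta|}\frac2{\sqrt s}\le\frac4{\sqrt\beta}.
\]
Summing over $\beta=2^j/n$, $j\ge0$, gives $\sum_{i\colon z_i>1/n}z_i\kappa_i\le14\sqrt n$. Together with \eqref{eq:pointwise}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a positive diagonal matrix $\Lambda$, we have $\gamma(\Lambda\Unc,F\Lambda^{-1})=\gamma(\Unc,F)$. Let $u^*$ maximize $\prod_iu_i$ over $\Unc$. Then $u^*>0$, and the first-order condition gives $\sum_iu_i/u^*_i\le N$ for all $u\in\Unc$. After rescaling, we may thus assume that
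\[
\one\in\Unc\qquad\text{and}\qquad\one^\top u\le N\quad\text{for all }u\in\Unc.
\]

Let $K=k/(120\ell)$. If $K<1$, the claim follows from $\gamma\le N$. Otherwise, put
\[
n=\big\lfloor\min\{K,\sqrt N\}\big\rfloor,\qquad r=\big\lfloor\sqrt{K/n}\big\rfloor.
\]
The matrix $B$ of Lemma~\ref{lem:baskets} then has at most $60K\ell=k/2$ rows. Let $F$ consist of $B$, the matrix $H$ of Lemma~\ref{lem:blocks}, and zero rows if necessary.

Fix $u\in\Unc$ and $z\ge0$ with $\sigma(z)\le1$, and let $\Delta=\phi(Fu)-u\ge0$. Let $z'$ arise from $z$ by setting all entries larger than $1/n$ to zero. The vector $nz'$ has entries in $[0,1]$ and sum at most $n$. It is therefore a convex combination of vectors $\one_Y$ with $|Y|\le n$. Using Lemma~\ref{lem:baskets}, and then $\lfloor s\rfloor\ge s/2$ for $s\ge1$, we obtain
\[
z'^\top\Delta\le\frac{2N}{nr}\le\frac{4N}{\sqrt{nK}}\le6\Big(\frac NK+\frac{N^{3/4}}{\sqrt K}\Big)
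\le720\frac{N\ell}{k}+66N^{3/4}\sqrt{\frac\ell k}.
\]
Lemma~\ref{lem:blocks} and $n\le\sqrt N$ give $(z-z')^\top\Delta\le112N^{3/4}\sqrt{\ell/k}$. Finally, $z^\top u\le1\le N^{3/4}\sqrt{\ell/k}$. The sum of these three terms is $z^\top\phi(Fu)$.
\end{proof}

\begin{remark}
For $k\le\sqrt N$, the matrix $H$ is not needed for a bound of order $N\ell/k$. Indeed, fewer than $n\le N/k$ entries of $z$ exceed $1/n$, and each contributes at most $1$ to $z^\top\phi$. The design then requires only the solution of one convex problem for $u^*$. One lists random baskets in which cost $i$ has the weight $1/u^*_i$.
\end{remark}

\subsection{Lower Bounds}

The term $N/k$ has a short explanation. The argument is the classical proof of the Minkowski--Radon bound on the asymmetry of a convex body.

\begin{lemma}\label{lem:helly}
Let $\Unc$ be normalized and $F\in\R^{k\times N}$. There is a $q\in F\Unc$ with $\phi(q)\ge\one/(k+1)$. In particular, the simplex satisfies $\gamma(\Unc,F)\ge N/(k+1)$.
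\end{lemma}

\begin{proof}
Choose $u^i\in\Unc$ with $u^i_i=1$, and consider the convex sets
\[
K_i=\tfrac1{k+1}Fu^i+\tfrac k{k+1}F\Unc\subseteq\R^k.
\]
Any $k+1$ of them, with repetitions allowed, contain the mean of the corresponding points $Fu^i$. By Helly's theorem, all of them share a point $q$. Since $\Unc\subset\R^N_{\ge0}$, the inclusion $q\in K_i$ implies $\phi_i(q)\ge1/(k+1)$. For the simplex, take $z=\one$.
\end{proof}

The term $N^{3/4}/\sqrt k$ requires a different uncertainty set.

\begin{theorem}\label{thm:lower}
Let $\varepsilon\in(0,1)$ and let $N$ be sufficiently large in terms of $\varepsilon$. There is a normalized uncertainty set $\Unc$, given by nonnegativity and $N^3$ budget constraints, such that
\[
\gamma(\Unc,F)\ge\frac{\varepsilon^2}{215}\cdot\frac{N^{3/4}}{\sqrt k\,(\ln N)^{1/4}}
\]
for all $\sqrt N\le k\le(1-\varepsilon)N$ and all $F\in\R^{k\times N}$.
\end{theorem}

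We first find many directions that raise one cost and leave all contract payoffs unchanged. For this, we use Lemma~1 of \cite{CLMMPS}, which states the following. For every $A\in\R^{N\times k}$ and $\eta>0$, there is a diagonal matrix $S$ with entries in $[0,1]$, at most $k/\eta$ of whose diagonal entries differ from $1$, such that the orthogonal projection onto the column space of $SA$ has all diagonal entries at most $\eta$.

\begin{lemma}\label{lem:kernel}
Let $F\in\R^{k\times N}$ and $\eta\in(0,1)$. There are a set $I\subseteq[N]$ with $|I|\ge N-k/\eta$, a symmetric matrix $P\in\R^{N\times N}$, and vectors $v^i\in\ker F$, $i\in I$, such that
\begin{alignat*}{3}
&\textstyle\sum_jP_{ij}^2\le\eta,&\qquad&|P_{ij}|\le\eta&\qquad&\text{for all }i,j\in[N],\\
&1-\eta\le v^i_i\le1,&&|v^i_j|\le|P_{ij}|&&\text{for all }i\in I,\ j\ne i.
\end{alignat*}
\end{lemma}

\begin{proof}
Take $S$ as above for $A=F^\top$. Let $P$ be the orthogonal projection onto the column space of $SF^\top$, and let $I=\{i\colon S_{ii}=1\}$. Then $\sum_jP_{ij}^2=P_{ii}\le\eta$ and $|P_{ij}|\le\sqrt{P_{ii}P_{jj}}\le\eta$. Since $FSP=FS$, the vectors $v^i=S(e_i-Pe_i)$ lie in $\ker F$. Their entries satisfy the stated bounds.
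\end{proof}

We want to raise each cost within one budget constraint separately, starting from a common scenario. This scenario has to absorb the remaining entries of all vectors $v^i$ involved. The designer could prevent this by making those entries pile up in another budget constraint. The next lemma provides constraints for which no design achieves that. For a matrix $M$, we write $M(Z,Z')=\sum_{i\in Z}\sum_{j\in Z'}M_{ij}$.

\begin{lemma}\label{lem:family}
Let $\varepsilon\in(0,1)$, let $N$ be sufficiently large, and put $\theta=\sqrt{(\ln N)/N}$ and $L=N^3$. There are sets $Z_1,\dots,Z_L$ of size at most $2\theta N$ with union $[N]$ that have the following property. Let $M\in\R^{N\times N}_{\ge0}$ be symmetric with zero diagonal and row sums at most $1$, and let $I\subseteq[N]$ with $|I|\ge\varepsilon N/2$. Then some $b\in[L]$ satisfies
\begin{equation}\label{eq:good}
|Z_b\cap I|\ge\frac{\varepsilon\theta N}4\qquad\text{and}\qquad M(Z_b,Z_{b'})\le20\ln N\quad\text{for all }b'\in[L].
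\end{equation}
\end{lemma}

\begin{proof}
Put each $i\in[N]$ into each $Z_b$ independently with probability $\theta$. Call a set \emph{small} if its size is at most $2\theta N$. By the Chernoff bound, all sets are small and cover $[N]$ with probability at least
\[
1-L\mathrm e^{-\theta N/3}-N(1-\theta)^L=1-o(1).
\]

We round the entries of $M$ up to multiples of $1/N$. The resulting matrix is symmetric, has zero diagonal, and has row sums at most $2$. It suffices to prove \eqref{eq:good} for these rounded matrices. This leaves at most $(N+1)^{N^2}2^N$ pairs $(M,I)$, and we fix one of them.

Call $b$ \emph{defective} if $|Z_b\cap I|<\varepsilon\theta N/4$ or $M(Z_b,Z_b)>20\ln N$. The first event has probability at most $\mathrm e^{-\varepsilon\theta N/16}\le1/40$. Since the diagonal of $M$ is zero, we have $\Ex\,M(Z_b,Z_b)\le2\theta^2N=2\ln N$. So the second event has probability at most $1/10$. Each index is therefore defective with probability at most $1/8$, independently of the others. At least $L/2$ indices are defective with probability at most $2^L8^{-L/2}=2^{-L/2}$.

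Next, define a graph on $[L]$ by joining $b\ne b'$ if both sets are small and $M(Z_b,Z_{b'})>20\ln N$. Condition on a small set $Z_{b'}$. Then $X=M(Z_b,Z_{b'})$ is a sum of independent random variables with values in $[0,2]$, and $\Ex X\le2\theta|Z_{b'}|\le4\ln N$. From $\mathrm e^{s/2}\le1+s$ on $[0,2]$, we get $\Ex\,\mathrm e^{X/2}\le\mathrm e^{\Ex X}\le N^4$. Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr(X>20\ln N)\le N^{-6}.
\end{equation}

Suppose that at least $L/2$ vertices are not isolated. Color a spanning tree of each nontrivial component properly with two colors, and let $J$ be the larger of the two color classes. Then $|J|\ge L/4$, and every vertex of $J$ has a neighbor outside $J$. For a fixed set $J$, condition on all $Z_{b'}$ with $b'\notin J$. The events that $b\in J$ has a neighbor outside $J$ are then independent. By \eqref{eq:tail}, each has probability at most $LN^{-6}=N^{-3}$. Hence at least $L/2$ vertices are not isolated with probability at most $2^LN^{-3L/4}\le2^{-L/2}$.

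Except with probability $2\cdot2^{-L/2}$, some index is thus isolated and not defective. If all sets are small, this index satisfies \eqref{eq:good}. Since $(N+1)^{N^2}2^N\cdot2\cdot2^{-N^3/2}=o(1)$, a union bound over the pairs $(M,I)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With the sets of Lemma~\ref{lem:family}, define
\[
\Unc=\{u\in\R^N_{\ge0}\colon u(Z_b)\le1\text{ for all }b\in[L]\}.
\]
This is a normalized uncertainty set because the $Z_b$ cover $[N]$.

Given $F$, we apply Lemma~\ref{lem:kernel} with $\eta=2k/(N+k)$. Then
\[
|I|\ge\frac{N-k}2\ge\frac{\varepsilon N}2,\qquad1-\eta\ge\frac\varepsilon2,\qquad\eta\le\frac{2k}N.
\]
Let $M_{ij}=P_{ij}^2/\eta$ for $i\ne j$ and $M_{ii}=0$. Let $Z=Z_b$ be a set that satisfies \eqref{eq:good}, and put
\[
\bar u_j=\Big(\sum_{i\in Z\setminus\{j\}}P_{ij}^2\Big)^{1/2},\qquad j\in[N].
\]
For every $b'\in[L]$, the Cauchy--Schwarz inequality gives
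\[
\bar u(Z_{b'})\le\sqrt{|Z_{b'}|\,\eta\,M(Z,Z_{b'})}\le\sqrt{80k\theta\ln N}=:R.
\]
We have $R\ge1$ because $k\ge\sqrt N$.

For $i\in Z\cap I$, the bounds on $v^i$ imply $0\le\bar u+v^i\le2\bar u+e_i$. Hence $u^i=(\bar u+v^i)/(3R)$ lies in $\Unc$. All these scenarios have the same image $q=F\bar u/(3R)$, so that $\phi_i(q)\ge u^i_i\ge\varepsilon/(6R)$. Since $\sigma(\one_Z)\le1$, we conclude that
\[
\gamma(\Unc,F)\ge\sum_{i\in Z\cap I}\phi_i(q)\ge\frac{\varepsilon^2\theta N}{24R}
=\frac{\varepsilon^2}{24\sqrt{80}}\cdot\frac{N^{3/4}}{\sqrt k\,(\ln N)^{1/4}}.\qedhere
\]
\end{proof}

The second regime does not occur for the usual symmetric uncertainty sets. For each of these sets, we can determine the optimal value of $\gamma$ up to an absolute constant. We call $\Unc$ \emph{symmetric} if it is invariant under permutations of the coordinates and if $0\le u'\le u\in\Unc$ implies $u'\in\Unc$.

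\begin{theorem}\label{thm:symmetric}
Let $\Unc$ be normalized and symmetric, let $\tau=\tau(\Unc)$, and let $1\le k\le N/4$. Then
\[
\frac1{24}\min\Big\{\frac1\tau,\frac Nk\Big\}\le\inf_{F\in\R^{k\times N}}\gamma(\Unc,F)\le\min\Big\{\frac1\tau,\Big\lceil\frac Nk\Big\rceil\Big\}.
\]
\end{theorem}

\begin{proof}
Every $F$ satisfies $\phi\le\one$ and hence $\gamma\le1/\tau$. Partition $[N]$ into $k$ baskets of size at most $\lceil N/k\rceil$, and let $F$ list these baskets. For $u\in\Unc$, let $\bar u$ arise by averaging $u$ within each basket. Then $\bar u\in\Unc$ by symmetry and convexity, and $\phi(Fu)\le\lceil N/k\rceil\bar u$. This proves the upper bound.

For the lower bound, symmetry gives $e_i\in\Unc$, $\tau\one\in\Unc$ and $\sigma(\one)=\tau N$. Given any $F$, apply Lemma~\ref{lem:kernel} with $\eta=2k/N\le1/2$, so that $|I|\ge N/2$. Let $\lambda=\min\{1,\tau/\eta\}$. For $i\in I$, we have $0\le\tau\one+\lambda v^i\le2\tau\one+e_i$, and hence $(\tau\one+\lambda v^i)/3\in\Unc$. At $q=\tau F\one/3$, this shows $\phi_i(q)\ge\lambda/6$. Therefore $\gamma\ge\one^\top\phi(q)/\sigma(\one)\ge\lambda/(12\tau)$.
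\end{proof}

For the budgeted set $\{u\in[0,1]^N\colon\one^\top u\le\beta\}$ with $1\le\beta\le N$, we have $\tau=\beta/N$. The optimal value of $\gamma$ is thus of order $N/\max\{\beta,k\}$. Contracts gain more than a constant factor only once their number exceeds the budget.

\section{Robust Peak Load Pricing with Contracts and Fixed Demand}\label{sec:fixed}

We now return to the market. The sharpness statements below use one family of instances. For $v\in\R^N_{\ge0}$ and $\delta\in[0,1)$, the instance $\mathcal I(v,\delta)$ has one period, demand $1$, no investment costs, and
\[
\varc_0=1-\delta,\qquad
(\varc_i,a_i)=\begin{cases}(0,1/v_i)&\text{if }v_i>0,\\(1,0)&\text{if }v_i=0,\end{cases}\qquad i\in[N].
\]
Let $z\ge0$ with $z^\top v>0$. The plan with $x_0=y_0=0$ and $x_i=y_i=z_iv_i/z^\top v$ is feasible, has nominal cost zero, and has exposure at most $z/z^\top v$. On the other hand, all unit costs are positive in a strictly positive scenario. Thus
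\begin{equation}\label{eq:planner}
0<C_R\le\frac{\sigma(z)}{z^\top v}.
\end{equation}

\subsection{Single Stage}

The following theorem extends the formula $1/\tau(\Unc)$ of \cite{BLRSZ} to markets with contracts.

\begin{theorem}\label{thm:poa}
Every instance has an equilibrium, and every equilibrium satisfies
\[
C_R\le E_R\le\gamma(\Unc,F)\,C_R.
\]
For each $\delta\in(0,1)$, there is an instance in which all equilibria satisfy $E_R\ge(1-\delta)\gamma(\Unc,F)\,C_R>0$. Hence the price of anarchy equals $\gamma(\Unc,F)$.
\end{theorem}

\begin{proof}
Consider the problem of minimizing
\begin{equation}\label{eq:potential}
c(x,y)+\sum_{t\in\T}\sum_{i\in\Nc}\max_{u\in\Unc}\big(a_ix_{i,t}u_i-w_{i,t}^\top Fu\big)
\end{equation}
over all plans and positions that satisfy \eqref{eq:clearing}. As $\Unc$ is a polytope, this is a feasible linear program. Inserting a common $u$ into all maxima shows that the objective is nonnegative, so an optimum exists. If we dualize \eqref{eq:clearing} with multipliers $\pi_t$ and $q_t$, the Lagrangian separates into the problems \eqref{eq:producer}. By strong duality, the equilibria are exactly the optimal solutions together with optimal multipliers. This proves existence.

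Fix an equilibrium. Its plan is feasible, so $C_R\le E_R$. We have $q_t\in F\Unc$, since otherwise a separating hyperplane would make \eqref{eq:producer} unbounded. Let $\Pi_i$ be the optimal value of \eqref{eq:producer}. In every scenario, producer $i$ earns at least $\Pi_i$, and the contract payments add up to zero. Choosing a scenario that maximizes the total cost gives
\[
\sum_{i\in\Nc}\Pi_i\le\sum_{t\in\T}\pi_td_t-E_R.
\]
Now let $(x',y')$ be any feasible plan. Producer $i$ could choose $(x'_i,y'_i)$ and hedge according to \eqref{eq:duality}. Therefore
\begin{equation}\label{eq:deviation}
\Pi_i\ge\sum_{t\in\T}\big(\pi_t-\varc_i-a_i\phi_i(q_t)\big)x'_{i,t}-\invc_iy'_i.
\end{equation}
Summing over $i$ and comparing the two estimates, we obtain
\begin{equation}\label{eq:key}
E_R\le c(x',y')+\sum_{t\in\T}z(x'_t)^\top\phi(q_t)\le c(x',y')+\gamma(\Unc,F)\sum_{t\in\T}\sigma(z(x'_t)).
\end{equation}
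For the plan of the central planner, the right-hand side is at most $\gamma(\Unc,F)\,C_R$.

For sharpness, let $q\in F\Unc$ and $0\le v\le\phi(q)$, and consider $\mathcal I(v,\delta)$. We add $\sum_iw_i^\top q=0$ to \eqref{eq:potential} and apply \eqref{eq:duality}. This shows that the objective is at least
\[
(1-\delta)x_0+\sum_{i\in[N]}\big(\varc_i+a_i\phi_i(q)\big)x_i\ge1-\delta x_0.
\]
The value $1-\delta$ is attained by $x_0=y_0=1$ and $w=0$. So every equilibrium has $x_0=1$ and $E_R=1-\delta$. If $(q,z)$ attains the maximum in \eqref{eq:gamma} and $v=\phi(q)$, then \eqref{eq:planner} gives $C_R\le1/\gamma(\Unc,F)$.
\end{proof}

\begin{remark}
The upper bound uses very little of the model. Consider any number of firms with arbitrary production sets and nonnegative nominal costs. Suppose that each bears an uncertain cost $z^\top u$, where $z\ge0$ depends on its decisions. By hedging each coordinate separately, a firm reduces this cost to at most $z^\top\phi(q)$. So \eqref{eq:key} holds in every equilibrium, and $N$ counts risk factors rather than firms. The bound also persists if further securities in zero net supply are traded.
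\end{remark}

The best guarantee of a designer who knows only the uncertainty set is therefore
\[
\Gamma(N,k)=\sup_{\Unc}\ \inf_{F\in\R^{k\times N}}\gamma(\Unc,F),
\]
where the supremum is over all uncertainty sets in $\R^N$. We arrive at our main result.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$, there is a $c_\varepsilon>0$ such that the worst-case price of anarchy with $k$ optimally designed contracts satisfies
\[
c_\varepsilon\left(\frac Nk+\frac{N^{3/4}}{\ell^{1/4}\sqrt k}\right)\le\Gamma(N,k)\le720\left(\frac{N\ell}k+\frac{N^{3/4}\sqrt\ell}{\sqrt k}\right)
\]
for all $1\le k\le(1-\varepsilon)N$, where $\ell=\lceil\ln(3N)\rceil$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Lemma~\ref{lem:helly} gives $\Gamma(N,k)\ge N/(2k)$. For $k\le\sqrt N$, this suffices because $N/k\ge N^{3/4}/\sqrt k$. For $k\ge\sqrt N$ and large $N$, Theorem~\ref{thm:lower} supplies the second term. The finitely many remaining cases follow from $\Gamma\ge1$ after decreasing $c_\varepsilon$.
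\end{proof}

Up to logarithmic factors, a price of anarchy of $\gamma$ thus requires $N/\gamma$ contracts if $\sqrt N\le\gamma\le N/2$, and $N^{3/2}/\gamma^2$ contracts if $N^{1/4}\le\gamma\le\sqrt N$. A guarantee of $o((N/\log N)^{1/4})$ requires $(1-o(1))N$ contracts.

The second regime is caused by the designer's lack of information, as the next theorem shows. We state it for one period. It extends to several periods if the contracts may depend on the period.

\begin{theorem}\label{thm:informed}
Let $0\le k<N$ and $T=1$. For every uncertainty set and every instance, there is an $F\in\R^{k\times N}$ such that all equilibria satisfy
\[
E_R\le\Big\lceil\frac N{k+1}\Big\rceil C_R.
\]
Conversely, let $\Unc$ be the simplex and $\delta\in(0,1)$. There is an instance such that $E_R\ge(1-\delta)\frac N{k+1}C_R>0$ for all $F\in\R^{k\times N}$ and all equilibria.
\end{theorem}

\begin{proof}
Let $z$ be the exposure of an optimal plan. Partition $[N]$ into sets $G_0,\dots,G_k$ of size at most $g=\lceil N/(k+1)\rceil$. For $j\in[k]$, let contract $j$ pay $\sum_{i\in G_j}z_iu_i$. Given $q\in F\Unc$, put $q_0=\sigma(z)-\sum_{j=1}^kq_j\ge0$. Every $u\in\Unc$ with $Fu=q$ satisfies $\sum_{i\in G_j}z_iu_i\le q_j$ for $j=0,\dots,k$. Hence $z_i\phi_i(q)\le q_j$ for $i\in G_j$, and so $z^\top\phi(q)\le g\,\sigma(z)$. The first inequality in \eqref{eq:key} now gives $E_R\le gC_R$.

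For the converse, take $\mathcal I(v,\delta)$ with $v=\one/(k+1)$. By Lemma~\ref{lem:helly}, every $F$ admits a $q$ with $\phi(q)\ge v$. So $E_R=1-\delta$ by the proof of Theorem~\ref{thm:poa}. With $z=\one$, inequality \eqref{eq:planner} gives $C_R\le(k+1)/N$.
\end{proof}

\subsection{Two-Stage}

In the adjustable market, production is chosen after the scenario $u=(u_t)_{t\in\T}$ is known, and the output is sold at spot prices $\pi_t(u)$. These prices are now a source of risk as well. We therefore let the agents also sell the output forward, at prices $\bar\pi_t$. An agent with contract positions $w_t\in\R^k$ and forward sales $s_t\in\R$ receives
\[
h(w,s;u)=\sum_{t\in\T}\Big(w_t^\top(Fu_t-q_t)+s_t\big(\bar\pi_t-\pi_t(u)\big)\Big).
\]
Producer $i$ solves
\[
\max_{y_i\ge0,\,w_i,\,s_i}\ \inf_u\ \max_{0\le x_{i,t}\le y_i}\ \sum_{t\in\T}\big(\pi_t(u)-\varc_i-a_iu_{i,t}\big)x_{i,t}-\invc_iy_i+h(w_i,s_i;u).
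\]
The consumer chooses $(w,s)$ to maximize $\inf_u\big(h(w,s;u)-\sum_t\pi_t(u)d_t\big)$. In an equilibrium, all agents act optimally, the demand is met in every scenario, and all financial positions add up to zero.

Let $E_{AR}$ be the supremum over $u$ of the total cost in an equilibrium. Let $C_{AR}$ be the optimal value of the adjustable central planner, who also chooses production after observing $u$. For fixed capacities, the minimax theorem applies to this planner's problem, so $C_{AR}=C_R$, as observed in \cite{BLRSZ}.

\begin{theorem}\label{thm:twostage}
Every equilibrium of the two-stage market satisfies
\[
E_{AR}\le\gamma(\Unc,F)\,C_{AR},
\]
and for every pair $(\Unc,F)$ this factor is best possible. In particular, Theorem~\ref{thm:main} also holds for the two-stage market.
\end{theorem}

\begin{proof}
In each scenario, the payoffs of the producers and the consumer add up to minus the total cost. So their optimal values add up to at most $-E_{AR}$. The consumer can secure $-\sum_t\bar\pi_td_t$ by choosing $s=-d$ and $w=0$. Given a feasible plan $(x',y')$, producer $i$ can build $y'_i$, sell $x'_i$ forward, produce $x'_i$ in all scenarios, and hedge according to \eqref{eq:duality}. Here $q_t\in F\Unc$ as before. This gives \eqref{eq:deviation} with $\bar\pi_t$ in place of $\pi_t$. Adding these estimates yields \eqref{eq:key} for $E_{AR}$, and the bound follows.

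For sharpness, let $(q,z)$ attain the maximum in \eqref{eq:gamma}, and consider $\mathcal I(\phi(q),\delta)$. Let the contract prices be $q$, and let $\pi(u)=\bar\pi=1-\delta$ for all $u$. Let producer $0$ serve the whole demand, and let all other capacities and all financial positions be zero.

In a scenario with $Fu=q$, every financial position pays zero. So neither the consumer nor producer $0$ can improve. For $i\in[N]$, one such scenario has $u_i=\phi_i(q)$. In this scenario, the variable cost of producer $i$ is $1$, which is at least the price. Hence producer $i$ cannot secure a positive profit. We have found an equilibrium with $E_{AR}=1-\delta$, while $C_{AR}\le1/\gamma(\Unc,F)$ by \eqref{eq:planner}.
\end{proof}

By Example~\ref{ex:basic}, $N-1$ cost contracts and one output forward per period make every two-stage equilibrium efficient. This holds although there may be a continuum of scenarios and operating profits are nonlinear in $u$. Unlike Theorem~\ref{thm:poa}, Theorem~\ref{thm:twostage} does not assert that every instance has an equilibrium.

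\section{Robust Peak Load Pricing with Contracts and Elastic Demand}\label{sec:elastic}

We now let the consumer choose $d_t\ge0$ and add the gross surplus $V_t(d_t)=\int_0^{d_t}p_t(s)\,ds$ to the consumer's payoff, where $p_t$ is strictly decreasing. In the single-stage market, the consumer maximizes $\sum_t(V_t(d_t)-\pi_td_t)$. In the two-stage market, the consumer trades as above and chooses $d_t$ after observing $u$. In both cases, let $E'$ be the worst-case welfare of an equilibrium, that is, the infimum over all scenarios of gross surplus minus total cost.

Without contracts, the ratio of optimal welfare to $E'$ is unbounded \cite{BLRSZ}. A more informative benchmark is a planner whose uncertain costs are inflated by a factor $\lambda\ge0$. With $\bar x_t=\sum_ix_{i,t}$, this planner achieves
\[
C'(\lambda)=\sup_{(x,y)\text{ plan}}\ \sum_{t\in\T}V_t(\bar x_t)-c(x,y)-\lambda\sum_{t\in\T}\sigma(z(x_t)).
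\]
The robust central planner corresponds to $\lambda=1$.

\begin{theorem}\label{thm:elastic}
Let $\gamma=\gamma(\Unc,F)$. Every single-stage or two-stage equilibrium satisfies $E'\ge C'(\gamma)$. In both markets, there is an instance with an equilibrium for which $E'=0$, while $C'(\lambda)>0$ for all $\lambda<\gamma$.
\end{theorem}

\begin{proof}
The optimal values of all agents add up to at most $E'$. Let $(x',y')$ be any plan. In the single-stage market, the producers satisfy \eqref{eq:deviation}, and the consumer obtains at least $\sum_t(V_t(\bar x'_t)-\pi_t\bar x'_t)$. In the two-stage market, forward trading gives the same estimates with $\bar\pi_t$ in place of $\pi_t$. The price terms cancel in the sum, and $z(x'_t)^\top\phi(q_t)\le\gamma\,\sigma(z(x'_t))$. This shows $E'\ge C'(\gamma)$.

Now let $(q,z)$ attain the maximum in \eqref{eq:gamma}. Take the producers of $\mathcal I(\phi(q),0)$ and the demand function $p(s)=1-s$. Let the contract prices be $q$, and let all output prices be $1$. As in the proof of Theorem~\ref{thm:twostage}, no agent can secure a positive payoff. So no production and no trade form an equilibrium, and $E'=0$. The plan used for \eqref{eq:planner}, multiplied by $s\ge0$, shows that
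\[
C'(\lambda)\ge s-\frac{s^2}2-\frac\lambda\gamma s.
\]
For $\lambda<\gamma$ and small $s>0$, this is positive.
\end{proof}

The welfare ratio is thus $1$ if $\gamma(\Unc,F)=1$, and it is unbounded otherwise. The smallest inflation factor that $k$ contracts can guarantee is $\Gamma(N,k)$, so Theorem~\ref{thm:main} describes elastic demand as well.

\section{Consequences for Risk Measures and Nonlinear Securities}\label{sec:risk}

The literature on risk trading usually works with coherent risk measures and allows securities with arbitrary payoffs, such as options. We show that this wider model has the same optimal guarantee. For simplicity, we consider the single-stage market with fixed demand and one period.

A \emph{risk model} consists of a finite set $\Omega$, a random vector $u\colon\Omega\to\R^N_{\ge0}$, and a polytope $\mathcal Q$ of probability distributions on $\Omega$. We assume that $\Ex_Qu>0$ for some $Q\in\mathcal Q$. The producers and the planner evaluate a random cost $X$ by the coherent risk measure
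\[
\mu(X)=\max_{Q\in\mathcal Q}\Ex_QX.
\]
The designer knows the risk model and chooses any payoff function $f\colon\Omega\to\R^k$. Equilibria and the price of anarchy are defined as in Section~\ref{sec:model}, with $f$ in place of $Fu$ and $\mu$ in place of the worst case.

\begin{theorem}\label{thm:risk}
The supremum over all risk models of the infimum over all $f\colon\Omega\to\R^k$ of the price of anarchy equals $\Gamma(N,k)$.
\end{theorem}

\begin{proof}
For a risk model, $\Unc=\{\Ex_Qu\colon Q\in\mathcal Q\}$ is an uncertainty set. If $f=Fu$, then every random cost faced by a producer or by the planner is an affine function of $u$. Its value under $\mu$ is the maximum of this function over $\Unc$. So the market coincides with that of Section~\ref{sec:model}, and its price of anarchy is $\gamma(\Unc,F)$. This proves the upper bound.

Conversely, let $\Unc$ be any uncertainty set, and let $S=\sigma(\one)$. Define $\Omega=\{0,1,\dots,N\}$, $u(0)=0$, $u(i)=Se_i$, and
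\[
\mathcal Q=\big\{(1-\one^\top v/S,\ v_1/S,\dots,v_N/S)\colon v\in\Unc\big\}.
\]
Then $\{\Ex_Qu\colon Q\in\mathcal Q\}=\Unc$. The values of $u$ are affinely independent, so every $f$ has the form $f=f(0)+Fu$. The constant $f(0)$ only shifts the contract prices. Hence the price of anarchy under $f$ is $\gamma(\Unc,F)$ for some $F\in\R^{k\times N}$, which proves the lower bound.
\end{proof}

Thus no choice of derivatives improves on \eqref{eq:intro} for all coherent risk measures, and forwards on linear indices are optimal in the worst case. If $\Unc$ is the simplex, the set $\mathcal Q$ in the proof contains all distributions on $\Omega$. The bound $N/(k+1)$ therefore holds for arbitrary securities even when the agents simply consider the worst scenario.

\section{Conclusion}\label{sec:conclusion}

We have determined, up to a logarithmic factor, how the efficiency of a robust market depends on the number of hedging contracts. For $1\le k\le(1-\varepsilon)N$ and contracts designed from the uncertainty set alone, the worst-case price of anarchy is $N/k+N^{3/4}/\sqrt k$. The first term is the cost of having few contracts, and it remains when the designer knows all data. The second term is the cost of not knowing the firms. The same rate applies to two-stage markets with output forwards, to elastic demand, and to coherent risk measures with arbitrary securities.

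Several questions remain open. We do not know the exact power of the logarithm, nor the rate when $N-k=o(N)$. For $k>\sqrt N$, our lower bound against nonlinear securities uses a risk measure other than the plain worst case. We have not decided whether options can beat the term $N^{3/4}/\sqrt k$ for agents who consider only the worst scenario.

\end{document}
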